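# How Many Scenarios Force a Kusuoka Representation?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A law invariant coherent risk measure on a finite probability space has a Kusuoka representation if it extends coherently to all finite discrete distributions. We ask when extension to one fixed finite refinement of the space is enough, and how large that refinement must be. Such a refinement exists if and only if all probabilities are rational. Let $N$ be their least common denominator, and let $\delta$ be the smallest gap between distinct probabilities of events. For a fixed number $n$ of scenarios, the least size of the refinement has order $\log(1/\delta)+\log N/\log\log N$. It is asymptotic to $2\log N/\log\log N$ whenever the first term is negligible, as it is for almost all spaces with denominator $N$. For arbitrary $n$, a refinement with $O(n\log N)$ scenarios suffices, whereas the uniform refinement has $N$.

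*Keywords*: Kusuoka representation; coherent risk measures; functional coherence; law invariance; Hadamard matrices

---

**1. Introduction** Coherent risk measures were axiomatized by Artzner et al. (1999). Kusuoka (2001) showed that on an atomless space the law invariant ones are infima of mixtures of conditional value-at-risk (CVaR) measures, and that one mixture suffices under comonotone additivity. Both statements remain true on finite spaces with equal probabilities (Bertsimas and Brown, 2009; Noyan and Rudolf, 2015). With unequal probabilities they can fail (Pflug and Römisch, 2007).

Several descriptions of the representable risk measures are available. They are the ones consistent with second-order stochastic dominance, subject to the Fatou property (Leitner, 2005; see also Uğurlu, 2014). They are also the ones that extend to an atomless space (Pichler and Shapiro, 2012; Noyan and Rudolf, 2015). Noyan and Rudolf call these *functionally coherent*, and prove that extension to all finite discrete distributions is already sufficient. Kania (2026) gives an extension criterion for the tower of dyadic uniform spaces.

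These extension criteria involve infinitely many scenarios. In this paper we ask how many are really needed. We call a finite refinement of a finite space $\Omega$ a *witness* if every law invariant coherent risk measure on the refinement is functionally coherent on $\Omega$. If the probabilities have common denominator $N$, then the uniform space on $N$ points is a witness, but its size is exponential in the number of digits of the data. We are not aware of any smaller general witness, or of any lower bound, in the literature.

We show that a witness exists exactly when the probabilities are rational. In that case the least size $w(\Omega)$ of a witness satisfies

$$\max\left\{\log_2\frac1\delta-2,\ \frac{(2-o(1))\log N}{\log\log N}\right\}\le w(\Omega)\le\frac{(2+o(1))\log N}{\log\log N}+Cn\left(\log\frac1\delta+\log\log N\right)$$

as $N\to\infty$. Here $n=|\Omega|$, $N$ is the least common denominator, $\delta$ is the smallest gap between distinct probabilities of events, and $C$ is an absolute constant. For fixed $n$ this determines the order of $w(\Omega)$ for every rational space, and the leading constant for almost every one. The upper bound and the lower bound in $N$ also hold for Kusuoka's comonotone theorem.

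The expression $2\log N/\log\log N$ is familiar from the theory of binary matrices. It inverts Hadamard's determinant bound, whose sharpness in related problems goes back to Håstad (1994) and Alon and Vũ (1997). Prajapati (2026) realizes every prescribed denominator by a nonnegative solution of a binary system of this order, and Han (2026) obtains the same asymptotics for trades in simple games. Our Theorem 3.1 is the usual determinant argument; for probabilities determined by equalities between events, compare Fishburn and Odlyzko (1989). Lemma 4.1 uses two devices of this literature, Hadamard matrices and binary encoding of coefficients, and we claim no new result on determinants. A witness, however, has to control all concave functionals, and not only linear ones. This creates the obstruction $\log(1/\delta)$, and it requires random events of exactly prescribed probability, which we construct in Lemmas 4.2 and 5.1.

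Section 2 fixes notation. Section 3 introduces witnesses and proves the lower bounds. Section 4 develops the arithmetic part of the construction, and Section 5 uses it to build small witnesses. We close with open questions in Section 6.

**2. Notation and basic concepts** All probability spaces below are finite, and all of their points have positive probability. The space $(\Omega,\Pi)$ has $n\ge2$ points, with probabilities $p_1,\dots,p_n$. We write

$$\mathcal K=\{\Pi(A):A\subset\Omega\},\qquad \delta=\min\{b-a:\ a,b\in\mathcal K,\ a<b\}.$$

Note that $\mathcal K=1-\mathcal K$ and $\delta\le1/n$. If all $p_i$ are rational, we call $\Omega$ *rational* and denote their least common denominator by $N$. In that case $\delta\ge1/N$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Larger outcomes are preferred. A *coherent risk measure* is a real-valued functional that is monotone, superadditive, positive homogeneous and translation invariant. In particular, it is concave. For a random variable $V$ with quantile function $F_V^{-1}$, let

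$$G_V(\alpha)=\int_0^\alpha F_V^{-1}(t)\,\mathrm dt,\qquad \mathrm{CVaR}_\alpha(V)=G_V(\alpha)/\alpha,\qquad \mathrm{CVaR}_0(V)=\min V.$$

A *Kusuoka representation* of $\rho$ is a formula

$$\rho(V)=\inf_{\mu\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_\alpha(V)\,\mu(\mathrm d\alpha),\tag{1}$$

where $\mathcal M$ is a family of probability measures on $[0,1]$. It exists if and only if $\rho$ is functionally coherent (Noyan and Rudolf, 2015, Proposition 4.1). We call $\rho$ *spectral* if $\mathcal M$ can be taken to be a singleton. Clearly, (1) implies

$$\rho(V)\le\mathbb E(V),\qquad\text{and}\qquad G_V\le G_W\ \Rightarrow\ \rho(V)\le\rho(W).\tag{2}$$

We use the following standard facts (see, e.g., Föllmer and Schied, 2004).

- We have $G_V(\alpha)=\min\{\mathbb E(ZV):0\le Z\le1,\ \mathbb E(Z)=\alpha\}$. Thus $G_V(\alpha)$ is concave and continuous in $V$.
- If $\phi\ge0$ is non-increasing with integral one, then $V\mapsto\int_0^1\phi(t)F_V^{-1}(t)\,\mathrm dt$ is spectral.
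- *Risk envelopes*: every coherent risk measure has the form $\rho(V)=\inf_{Q\in\mathcal Q}\mathbb E(QV)$, where each $Q\in\mathcal Q$ satisfies $Q\ge0$ and $\mathbb E(Q)=1$.
- *Hardy–Littlewood inequality*: $\mathbb E(QV)\ge\int_0^1F_Q^{-1}(1-t)F_V^{-1}(t)\,\mathrm dt$.

**3. Witnesses and lower bounds** A space $(\Omega',\Pi')$ is a *refinement* of $\Omega$ if it has a partition into events $A_1,\dots,A_n$ with $\Pi'(A_i)=p_i$. We identify random variables on $\Omega$ with the functions on $\Omega'$ that are constant on each $A_i$.

Definition 3.1 *A refinement $\Omega'$ of $\Omega$ is a* witness *if every law invariant coherent risk measure on $\Omega'$ restricts to a functionally coherent risk measure on $\Omega$. It is a* spectral witness *if every law invariant coherent and comonotone additive risk measure on $\Omega'$ restricts to a spectral risk measure on $\Omega$. The least numbers of points of such refinements are denoted by $w(\Omega)$ and $w_s(\Omega)$, and are infinite if no such refinement exists.*

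Formula (1) makes sense on every space. Hence, if $\Omega'$ is a witness, a risk measure on $\Omega$ is functionally coherent *if and only if* it has a law invariant coherent extension to $\Omega'$.

Theorem 3.1 *If $\Omega$ has a witness or a spectral witness with $m$ points, then $\Omega$ is rational and $N\le m^{m/2}$.*

Proof. Let $q\in\mathbb R^m$ be the probability vector of the refinement. Let $\mathcal L$ be the span of the vectors $\mathbf 1_S-\mathbf 1_{S'}$ with $\Pi'(S)=\Pi'(S')$.

Suppose that $f\in\mathbb R^m$ is orthogonal to $\mathcal L$ and to $\mathbf 1$. For small $\epsilon>0$, both $q+\epsilon f$ and $q-\epsilon f$ are probability vectors. They give equal weight to events of equal $\Pi'$-probability, so the corresponding expectations are law invariant, coherent and additive. Applying the first part of (2) to $\mathbf 1_{A_i}$ gives $p_i\pm\epsilon f\cdot\mathbf 1_{A_i}\le p_i$, that is, $f\cdot\mathbf 1_{A_i}=0$.

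It follows that $\mathbf 1_{A_i}\in\mathcal L+\mathbb R\mathbf 1$. Since $q$ is orthogonal to $\mathcal L$, we have $\mathbf 1\notin\mathcal L$, and the coefficient of $\mathbf 1$ in this decomposition is $p_i$.

Choose a basis of $\mathcal L$ among its generators, and append $\mathbf 1$. These vectors are the columns of a $\{0,\pm1\}$-matrix of full column rank. Let $D$ be an invertible submatrix that uses all of the columns. By Cramer's rule, $p_i\det D$ is an integer for every $i$. Hadamard's inequality gives $|\det D|\le m^{m/2}$. □

The second bound comes from nonlinear risk measures.

Theorem 3.2 *Every witness for $\Omega$ has at least $\log_2(1/\delta)-2$ points.*

Proof. Let $\Omega'$ be a refinement with probabilities $q_1\le\dots\le q_m$, where $2^{m+2}\delta<1$. We show that it is not a witness.

Put $\sigma_j=q_1+\dots+q_j$ and $\sigma_0=0$. If $q_{j+1}\le\max\{\sigma_j,8\delta\}$ held for all $j$, induction would give $1=\sigma_m\le2^{m+2}\delta$. Hence $q_{j+1}>\max\{\sigma_j,8\delta\}$ for some $j$ with $0\le j<m$. Call the points $j+1,\dots,m$ *large*. The remaining points have total probability $\sigma_j<1/2$. A variable $V$ takes a value $x$ at some large point if and only if $\Pi'(V=x)>\sigma_j$. Thus the set of values taken at large points depends only on the law of $V$.

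Choose $a,b\in\mathcal K$ with $b-a=\delta$. By the symmetry of $\mathcal K$ we can assume $b>1/2$, and then $a>0$. Let $A$ and $B$ be events of $\Omega$ with probabilities $a$ and $b$.

If $b=1$, let $\rho(V)$ be the minimum of $V$ over the large points. This is a law invariant coherent risk measure. Since $A$ contains all large points, $\rho(\mathbf 1_A)=1>\mathbb E(\mathbf 1_A)$, which violates (2).

Now let $b<1$, so that $1-b\ge\delta$. Define

$$\psi(V)=\max_{\omega\text{ large}}\min\{V(\omega),1-V(\omega)\},$$

$$\mathcal C=\left\{V:\ 0\le V\le1,\quad\mathbb E(V)=a,\quad\psi(V)\le\frac2\delta\,G_V(1-b)\right\}.$$

The set $\mathcal C$ is closed and law invariant. To prove that it is convex, it suffices to consider $V=(V_1+V_2)/2$ with $V_1,V_2\in\mathcal C$.

- Suppose $\psi(V)<1/4$. At each large point, $V_1$ and $V_2$ then lie on the same side of $1/2$. Therefore $\psi(V)\le(\psi(V_1)+\psi(V_2))/2$, and the concavity of $V\mapsto G_V(1-b)$ gives $V\in\mathcal C$.
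- Suppose $\psi(V)\ge1/4$. Write $G_V(1-b)=\mathbb E(ZV)$ with $0\le Z\le1$ and $\mathbb E(Z)=1-b$. Considering only a large point at which $\psi(V)$ is attained, we get
$$2G_V(1-b)+\delta=\mathbb E\big(ZV+(1-Z)(1-V)\big)\ge8\delta\,\psi(V)\ge2\delta.$$
Thus $\frac2\delta G_V(1-b)\ge1\ge\psi(V)$, and again $V\in\mathcal C$.

The constant $a$ satisfies all inequalities defining $\mathcal C$ strictly, since $\psi(a)\le a<\frac2\delta a(1-b)$. Hence the gauge

$$\gamma(U)=\inf\{t>0:\ a+U/t\in\mathcal C\}$$

is finite, sublinear and law invariant on the variables with mean zero. Let $\rho(V)=\mathbb E(V)-\epsilon\gamma(V-\mathbb E(V))$. For small $\epsilon>0$ we have $\rho(V)\ge0$ whenever $V\ge0$, because $\gamma(V-\mathbb E(V))$ is bounded by a constant multiple of $\mathbb E|V|$. Together with superadditivity this gives monotonicity, so $\rho$ is a law invariant coherent risk measure.

Finally, let $W=(a/b)\mathbf 1_B$. We have $\mathbf 1_A\in\mathcal C$. On the other hand, $G_W(1-b)=0$, while $\psi(W)>0$ because $B$ contains a large point. Thus $W\notin\mathcal C$, and $\gamma(\mathbf 1_A-a)\le1<\gamma(W-a)$. This gives $\rho(W)<\rho(\mathbf 1_A)$. However,

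$$G_{\mathbf 1_A}(\alpha)=(\alpha-1+a)_+\le\frac ab(\alpha-1+b)_+=G_W(\alpha)\quad\text{for all }\alpha\in[0,1],$$

so $\rho$ violates (2) on $\Omega$. □

**4. Random selections with prescribed sums** In this section we work in the group $\mathbb T=\mathbb R/\mathbb Z$. A *family* is a finite set of members, each carrying a value in $\mathbb T$. Different members may have the same value. A subfamily is *null* if its values add up to zero. For a real function $f$ on a family, we write $f(S)=\sum_{y\in S}f(y)$.

Throughout, $h\ge8$ is the order of a Hadamard matrix, and

$$(h/4)^{h-1}>N.\tag{3}$$

Lemma 4.1 *Let $\varphi_1,\dots,\varphi_n\in\mathbb T$ satisfy $N\varphi_i=0$. There is a null family $Y$ with the following properties.*

*(i) Its size depends only on $n$ and $h$, and is at most $2h+O(n\log h)$.*

*(ii) It contains $2n$ distinct members with values $\pm\varphi_1,\dots,\pm\varphi_n$.*

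*(iii) If $f:Y\to\mathbb R$ satisfies $|f(S)|\le1$ for all null subfamilies $S$, then $\|f\|_\infty\le\Lambda$. Here $\Lambda=C_0nh^5$ for an absolute constant $C_0\ge1$.*

Proof. Put $B=h/4$ and $k=h-1$. After multiplying $N$ by a power of $B$, we can assume $B^{k-1}\le N<B^k$.

Normalize a Hadamard matrix of order $h$ so that its first row and column consist of ones, and delete that row and column. Replace the entries $+1$ by $0$ and the entries $-1$ by $1$. By orthogonality, the resulting $k\times k$ matrix $(a_{ij})$ satisfies

$$\sum_ia_{ij}a_{ij'}=\begin{cases}2B&\text{if }j=j',\\ B&\text{if }j\ne j'.\end{cases}\tag{4}$$

We start with $2k$ members, whose values are

$$s_j=B^{j-1}/N,\qquad z_i=-\sum_ja_{ij}s_j\qquad(1\le i,j\le k).$$

We use the same symbol for a member and for its value. Fix a function $f$ as in (iii) on the family being constructed.

Next we describe a *block* that computes $\sum_jd_js_j$ for given integers $0\le d_j\le B$. Let $L=\lceil\log_2(B+1)\rceil$, and let

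$$t_l=\sum_j\lfloor d_j/2^{L-l}\rfloor s_j\qquad(0\le l\le L).$$

Then $t_0=0$ and $t_{l+1}=2t_l+\sum_{j\in I_l}s_j$, where $I_l$ is the set of indices $j$ for which the corresponding binary digit of $d_j$ is one. For each $l$, the block has three members $t_l,t_l',\bar t_l$, with values $t_l,t_l,-t_l$. The subfamilies

$$\{t_0\},\qquad\{t_l,\bar t_l\},\qquad\{t_l',\bar t_l\},\qquad\{t_l,t_l',\bar t_{l+1}\}\cup\{s_j:j\in I_l\}$$

are null. Therefore $f(t_{l+1})=2f(t_l)+\sum_{j\in I_l}f(s_j)+O(1)$. Since $2^L\le h$, this yields

$$f(t_l)=\sum_j\lfloor d_j/2^{L-l}\rfloor f(s_j)+O(h).\tag{5}$$

We call $t_L$ the *output* of the block. We add the following $n+2$ blocks.

- One block has $d_j=B$ for all $j$. Its output is denoted by $\tau$.
- One block uses the base-$B$ digits $N_j$ of $N=\sum_jN_jB^{j-1}$. Its output has value $0$.
- For each $i$, one block uses the base-$B$ digits of the integer $P_i\in[0,N)$ with $\varphi_i=P_i/N$. Its members $t_L$ and $\bar t_L$ have values $\pm\varphi_i$.

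One last member makes the entire family null. Properties (i) and (ii) are now clear.

To prove (iii), observe that each subfamily $\{z_i\}\cup\{s_j:a_{ij}=1\}$ is null. With (4), this gives

$$\sum_ia_{ij}f(z_i)=-Bf(s_j)-B\sum_{j'}f(s_{j'})+O(h).$$

For $j<k$, the subfamily $\{z_i:a_{ij}=1\}\cup\{\tau,s_{j+1}\}$ is also null, by (4) and $s_{j+1}=Bs_j$. Using (5) for $\tau$, we obtain $f(s_{j+1})=Bf(s_j)+O(h)$. Dividing by $B\ge2$ and iterating,

$$f(s_j)=B^{j-k}f(s_k)+O(1).$$

The output of the second block is a null singleton, so (5) gives $\sum_jN_jf(s_j)=O(h)$. Substituting the previous display, we get $(N/B^{k-1})f(s_k)=O(h^2)$. Since $N\ge B^{k-1}$, all $f(s_j)$ are $O(h^2)$.

It follows that $f$ is $O(h^3)$ on the $z_i$ and $O(h^4)$ on the blocks. As $Y$ is null and has $O(nh)$ members, $f$ is $O(nh^5)$ on the last member. □

The next lemma converts this linear estimate into a random selection. The device is the gambler's doubling strategy, which wins a prescribed amount in a fair game except on an event of exponentially small probability. The family $Y$ handles the exceptional event.

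Lemma 4.2 *Let $\theta_1,\dots,\theta_n\in\mathbb T$ satisfy $N\theta_i=0$. There is a null family $\Gamma$, whose size depends only on $n$ and $h$ and is at most $2h+O(n\log(nh))$, with the following property. For every $c\in\{0,\pm1\}^n$ and $v\in[1/3,2/3]$, there is a random subfamily of $\Gamma$ that always has sum $\sum_ic_i\theta_i$ and contains each member with probability $v$.*

Proof. The size $|Y|$ in Lemma 4.1 does not depend on the $\varphi_i$. We can therefore first choose the least $r$ with $2^r\ge1+3|Y|\Lambda$, and then apply that lemma with $\varphi_i=2^r\theta_i$. Note that $r=O(\log(nh))$.

Form $\Gamma$ by adding to $Y$, for each $i$ and each $0\le l<r$, two pairs of members. Each pair has values $2^l\theta_i$ and $-2^l\theta_i$. This family is null and has the stated size.

Let $\mathcal D\subset\mathbb R^Y$ be the convex hull of the indicator vectors of the null subfamilies of $Y$. We first show that

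$$\|y-v\mathbf 1\|_1\le\frac1{3\Lambda}\quad\Longrightarrow\quad y\in\mathcal D.\tag{6}$$

Given $f\in\mathbb R^Y$, let $\eta$ be the maximum of $f(S)-f(Y)/2$ over null $S\subset Y$. Complements of null subfamilies are null, so $|f(S)-f(Y)/2|\le\eta$ for all null $S$. Taking $S=\emptyset$ gives $|f(Y)|/2\le\eta$. Hence $|f(S)|\le2\eta$ for all null $S$, and $\|f\|_\infty\le2\Lambda\eta$ by Lemma 4.1(iii). Comparing support functions, we see that $\mathcal D$ contains the $\ell_1$-ball of radius $1/(2\Lambda)$ about $\frac12\mathbf 1$. It also contains $(3v-1)\mathbf 1$. Since $v=\frac23\cdot\frac12+\frac13(3v-1)$, claim (6) follows.

Now draw $J\in\{0,\dots,r\}$ with $\Pr(J=l)=2^{-l-1}$ for $l<r$, and $\Pr(J=r)=\epsilon:=2^{-r}$. For each $i$ with $c_i\ne0$ and each $l\le\min\{J,r-1\}$, toss a fair coin to *activate* one of the two pairs with index $(i,l)$. From an active pair we select exactly one member. It is the member with value $c_i2^l\theta_i$ if $l=J$, and the other member if $l<J$. The selected values add up to

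$$\sum_ic_i\theta_i\quad\text{if }J<r,\qquad\qquad\sum_ic_i\theta_i-\sum_ic_i\varphi_i\quad\text{if }J=r.$$

We have $\Pr(J=l)=\Pr(J>l)$ for $l<r$. So the two members of any given pair are selected by this rule with the same probability $\pi\le1/4$. Whenever the pair is inactive, select both of its members with probability $(v-\pi)/(1-2\pi)\in[0,1]$, and otherwise select neither. This does not change the sum, and each member of a pair is now selected with probability $v$.

It remains to select from $Y$. If $J=r$, select the subfamily $S^*$ consisting of the members $c_i\varphi_i$ with $c_i\ne0$. If $J<r$, select a random null subfamily whose expected indicator vector is

$$y=\frac{v\mathbf 1-\epsilon\mathbf 1_{S^*}}{1-\epsilon}.$$

This is possible by (6), because $\|y-v\mathbf 1\|_1\le|Y|\epsilon/(1-\epsilon)\le1/(3\Lambda)$. In both cases the total sum is $\sum_ic_i\theta_i$, and each member of $Y$ is selected with probability $v$. □

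**5. Small witnesses** Let $\Omega$ be rational, and let $h$ be as in Section 4. We describe a space $\Omega'$ by assigning *masses* to its points. The probabilities are the masses divided by their total $T$.

**5.1 The construction** Recall that the size of $\Gamma$ is known before the $\theta_i$ are chosen. Let $R$ be the least power of two with $R\ge|\Gamma|+10n$, and let $d$ be the least integer with $2^d\ge16R/\delta$. Put

$$M=2n+15,\qquad T=M(2^{d+1}-1)+R,\qquad\theta_i=Tp_i\bmod1.$$

Then $N\theta_i=0$ and $\delta T\ge16R$. The space $\Omega'$ has two kinds of points.

- The *fractional points* are the members of the family $\Gamma$ of Lemma 4.2, together with $10n$ *spare* points. For each $i$, five spare points have value $\theta_i$ and five have value $-\theta_i$. The mass of a fractional point is the representative of its value in $(0,1]$. The total mass of the fractional points is an integer $R_0\le R$.
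- The *dyadic points* consist of $M$ points of each mass $1,2,4,\dots,2^d$, and one further point for each term in the binary expansion of $R-R_0$.

The total mass is $T$. Since $\log R=O(\log(nh))$ and $n\le1/\delta$, we have

$$|\Omega'|\le|\Gamma|+10n+(M+1)(d+1)\le2h+O\big(n(\log(1/\delta)+\log h)\big).\tag{7}$$

Definition 5.1 *A list $(\alpha_1,\dots,\alpha_r)$ of real numbers is* admissible *if its sum is $T$, each entry is at least $16R$, and*

$$\alpha_l\equiv\sum_ic_{li}\theta_i\pmod1$$

*for some coefficients $c_{li}\in\{0,\pm1\}$ satisfying $\sum_l|c_{li}|\le5$ for every $i$.*

Lemma 5.1 *Let $(\alpha_1,\dots,\alpha_r)$ be admissible, with $2\le r\le2n+3$.*

*(i) The space $\Omega'$ has a partition into sets of masses $\alpha_1,\dots,\alpha_r$.*

*(ii) Suppose that $v=\alpha_1/(\alpha_1+\alpha_2)\in[1/3,2/3]$. Then $\Omega'$ has a partition into sets $S,S_3,\dots,S_r$ of masses $\alpha_1+\alpha_2,\alpha_3,\dots,\alpha_r$ with the following property. There is a random subset $U\subset S$ that always has mass $\alpha_1$ and contains each point of $S$ with probability $v$.*

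Proof. We build both partitions by the same greedy procedure. Let $S$ denote the first set, whose target mass is $\alpha_1$ in (i) and $\alpha_1+\alpha_2$ in (ii). The *capacity* of a set is its target mass minus the mass assigned to it so far.

To each other set $S_l$, assign one spare point of value $c_{li}\theta_i$ for every $i$ with $c_{li}\ne0$. Assign to $S$ the family $\Gamma$ and the set $E$ of unused spare points. All capacities are now at least $15R$. They are integers: for the sets $S_l$ by admissibility, and for $S$ because the capacities add up to $T-R_0$.

For $j=d,d-1,\dots,0$, give $S$ as many points of mass $2^j$ as possible, subject to its capacity remaining at least $12(2^j-1)$. Put the other points of mass $2^j$ into any other sets in which they fit. If one of these points did not fit anywhere, the total capacity would be at most

$$13(2^j-1)+(2n+2)(2^j-1)=M(2^j-1).$$

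But the total capacity equals the unassigned mass, which is at least $2^j+M(2^j-1)$. So every point is placed, and every target is met exactly. This proves (i).

Let $n_j$ be the number of dyadic points of mass $2^j$ in $S$, and let $j^*$ be the largest index with $n_{j^*}>0$. Since the capacity of $S$ was at least $15R$, we have $2^{j^*}\ge R$. If $S$ receives a point of mass $2^{j+1}$, then its capacity after that round is at least $12\cdot2^j+12(2^j-1)$. Hence $n_j\ge12$ for all $j<j^*$.

We now construct $U$ for part (ii). The mass of $E$ is congruent to $\alpha_1+\alpha_2$ modulo one, since the rest of $S$ has integer mass. Include all of $E$ with probability $v$, and otherwise include none of it. Then apply Lemma 4.2 to select a subfamily of $\Gamma$ whose sum is $-\alpha_2$ in the first case and $\alpha_1$ in the second. The selected mass is always congruent to $\alpha_1$, and each fractional point of $S$ is selected with probability $v$.

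We treat the dyadic points in decreasing order of mass, using unbiased rounding with error feedback. Let $e$ be the mass selected so far, minus $v$ times the mass of the points of $S$ treated so far. At present $\mathbb E(e)=0$ and $|e|\le R$. To *select $x$ points* from a group means the following: choose a number in $\{\lfloor x\rfloor,\lceil x\rceil\}$ with conditional mean $x$, and take a uniformly random subset of that size.

First select $vn_{j^*}$ points of mass $2^{j^*}$. Afterwards $\mathbb E(e)=0$ and $|e|\le2^{j^*+1}$. For $j=j^*-1,\dots,0$, select

$$x_j=vn_j-e/2^j$$

points of mass $2^j$. Inductively, before this step we have $\mathbb E(e)=0$ and $|e|\le4\cdot2^j$. Since $n_j\ge12$ and $v\in[1/3,2/3]$, this gives $0\le x_j\le n_j$. Also $\mathbb E(x_j)=vn_j$, so each point of the group is selected with probability $v$. The new error is $2^j$ times the rounding error, so it has mean zero and absolute value less than $2^j$. This continues the induction.

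In the last step, $x_0$ equals $\alpha_1$ minus the mass already selected, which is an integer. No rounding occurs, and $U$ has mass exactly $\alpha_1$. □

By part (i), an admissible list of length at most $2n+3$ and values $x_1,\dots,x_r$ describe a distribution that occurs on $\Omega'$. A law invariant risk measure on $\Omega'$ can therefore be evaluated at this distribution.

Lemma 5.2 *Let $\rho$ be a law invariant coherent risk measure on $\Omega'$, and consider a distribution described by an admissible list of length at most $2n+2$. Replacing any two values $x_l,x_{l'}$ by their weighted mean $(\alpha_lx_l+\alpha_{l'}x_{l'})/(\alpha_l+\alpha_{l'})$ does not decrease $\rho$.*

Proof. We can assume that $l=1$, $l'=2$ and $\alpha_1\le\alpha_2$. Put $v=\alpha_1/(\alpha_1+\alpha_2)$.

If $v\in[1/3,2/3]$, apply Lemma 5.1(ii). Let $V_U$ equal $x_1$ on $U$, $x_2$ on $S\setminus U$, and $x_l$ on $S_l$ for $l\ge3$. Every $V_U$ has the given distribution. Their average over the random set $U$ equals $vx_1+(1-v)x_2$ on $S$. The claim follows from law invariance and concavity. This argument also applies to lists of length $2n+3$.

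If $v<1/3$, describe the same distribution by the admissible list

$$(\alpha_1,\ \lfloor\alpha_1\rfloor,\ \alpha_2-\lfloor\alpha_1\rfloor,\ \alpha_3,\dots),$$

with values $x_1,x_2,x_2,x_3,\dots$. The first case allows us to average the first two entries. The result is described by the admissible list $(\alpha_1+\lfloor\alpha_1\rfloor,\ \alpha_2-\lfloor\alpha_1\rfloor,\ \alpha_3,\dots)$, and the weighted mean of its first two values is unchanged. The first mass has grown by at least $16R$, and $v$ has at most doubled. After finitely many such steps we reach the first case. □

**5.2 The main result** We can now prove that $\Omega'$ forces both of Kusuoka's representations on $\Omega$.

Theorem 5.1 *Let $\Omega$ be rational, and let $h\ge8$ be the order of a Hadamard matrix satisfying $(h/4)^{h-1}>N$. Then $\Omega$ has a refinement with at most*

$$2h+Cn\big(\log(1/\delta)+\log h\big)$$

*points that is both a witness and a spectral witness. Here $C$ is an absolute constant.*

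Proof. The list $(Tp_1,\dots,Tp_n)$ is admissible, so $\Omega'$ refines $\Omega$. Its size is bounded in (7). We will use the following observation: if $a<b$ lie in $\mathcal K$, then $T(b-a)$ is at least $16R$ and is congruent to $\sum_ic_i\theta_i$ for some $c\in\{0,\pm1\}^n$.

Let $\rho$ be a law invariant coherent risk measure on $\Omega'$, and let $\mathcal Q$ be a risk envelope of its restriction to $\Omega$. For $Q\in\mathcal Q$, define the spectral risk measure

$$\rho_Q(V)=\int_0^1F_Q^{-1}(1-t)F_V^{-1}(t)\,\mathrm dt.$$

The Hardy–Littlewood inequality gives $\inf_{Q}\rho_Q(V)\le\rho(V)$ on $\Omega$. To obtain (1), it therefore suffices to prove $\rho(V)\le\rho_Q(V)$ for each $Q\in\mathcal Q$ and each $V$ on $\Omega$.

Order the points of $\Omega$ so that $Q$ is non-increasing. Divide $(0,1]$ into consecutive *$Q$-intervals* whose lengths are the probabilities of the points, in this order. Define *$V$-intervals* in the same way, from an order in which $V$ is non-decreasing. Then $F_V^{-1}$ is constant on each $V$-interval.

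Let $V'$ be the variable on $\Omega$ whose value at each point is the average of $F_V^{-1}$ over the corresponding $Q$-interval. Then

$$\rho(V')\le\mathbb E(QV')=\rho_Q(V),$$

so it is enough to show that $\rho(V)\le\rho(V')$.

For $t\in[0,1]$, let $u_t$ be obtained from $F_V^{-1}$ by averaging over the intersection of each $Q$-interval with $(0,t]$. Under Lebesgue measure, $u_0$ has the law of $V$ and $u_1$ has the law of $V'$. Let $t<t'$ be consecutive elements of the set of all endpoints of $Q$-intervals and $V$-intervals. This set is contained in $\mathcal K$.

If $t$ is an endpoint of a $Q$-interval, then $u_{t'}=u_t$. Otherwise, let $s$ be the left endpoint of the $Q$-interval containing $t$. The function $u_t$ is constant on each of the following intervals:

- the $Q$-intervals to the left of $s$;
- $(s,t]$ and $(t,t']$;
- the part to the right of $t'$ of the $V$-interval containing $(t,t']$, if this part is nonempty;
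- the $V$-intervals further to the right.

There are at most $2n+1$ of these. Multiplied by $T$, their lengths form an admissible list. Indeed, each $\theta_i$ is used at most once by the $Q$-intervals, at most once by the $V$-intervals, and at most three times by the intervals in between. We obtain $u_{t'}$ by averaging $u_t$ over $(s,t]$ and $(t,t']$, so by Lemma 5.2 this step does not decrease $\rho$. Hence $\rho(V)\le\rho(V')$, and $\Omega'$ is a witness.

Now suppose that $\rho$ is also comonotone additive. For $t\in\mathcal K$, let $g(t)$ be the value of $\rho$ at the indicator of an event of probability $1-t$. Take $t_1<t_2<t_3$ in $\mathcal K$. After omitting zero entries, the list

$$T\cdot(t_1,\ t_2-t_1,\ t_3-t_2,\ 1-t_3)$$

is admissible. Give its entries the values $0,0,1,1$, and average the middle two. The result has the form $\lambda\mathbf 1_{A}+(1-\lambda)\mathbf 1_{A'}$, where $\lambda=(t_3-t_2)/(t_3-t_1)$ and the events $A\supset A'$ have probabilities $1-t_1$ and $1-t_3$. Lemma 5.2 and comonotone additivity yield

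$$g(t_2)\le\lambda g(t_1)+(1-\lambda)g(t_3).$$

Thus the piecewise linear interpolation of $g$ is convex. It is nonnegative, with $g(0)=1$ and $g(1)=0$. Consequently $-g'$ is nonnegative and non-increasing, with integral one. The spectral risk measure $V\mapsto-\int_0^1g'(t)F_V^{-1}(t)\,\mathrm dt$ agrees with $\rho$ on the indicators of events of $\Omega$. Every variable on $\Omega$ is a constant plus a nonnegative combination of indicators of nested events, so the two agree on all variables on $\Omega$. □

Combining the upper and lower bounds answers the question in the title.

Corollary 5.1

*(i) Each of $w(\Omega)$ and $w_s(\Omega)$ is finite if and only if $\Omega$ is rational. In that case both are $O(n\log N)$.*

*(ii) For rational spaces with $n$ fixed and $N\to\infty$,*

$$w(\Omega)=\Theta\left(\log\frac1\delta+\frac{\log N}{\log\log N}\right),$$

*where the implied constants depend only on $n$.*

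*(iii) Along any sequence of rational spaces with $N\to\infty$ and $n\big(\log(1/\delta)+\log\log N\big)=o(\log N/\log\log N)$,*

$$w(\Omega)\sim w_s(\Omega)\sim\frac{2\log N}{\log\log N}.$$

*For fixed $n$, this applies to a proportion $1-o(1)$ of the probability vectors with least common denominator $N$.*

Proof. For (i), use Theorem 3.1, and apply Theorem 5.1 with $h=O(\log N)$ a power of two, recalling that $\delta\ge1/N$.

Hadamard matrices of order $q+1$ exist for all primes $q\equiv3\pmod4$ (Paley, 1933). By the prime number theorem for arithmetic progressions, (3) can therefore be met with $h=(1+o(1))\log N/\log\log N$. On the other hand, $m^{m/2}\ge N$ implies $m\ge(2-o(1))\log N/\log\log N$. Parts (ii) and (iii), apart from the final sentence, now follow from Theorems 3.1, 3.2 and 5.1.

For that sentence, let the implied constants depend on $n$. If $\delta<1/\log N$, then $0<\sum_ic_iNp_i<N/\log N$ for some $c\in\{0,\pm1\}^n$, which is non-constant when $N\ge3$. For each $c$, each integer value of this sum allows at most $N^{n-2}$ vectors. So $O(N^{n-1}/\log N)$ vectors have $\delta<1/\log N$.

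The number of vectors with least common denominator $N$ is at least of order $N^{n-1}/\log\log N$. To see this, choose $Np_1\le N/2$ coprime to $N$, and use the classical lower bound for Euler's totient function. Hence almost all of these vectors satisfy $\log(1/\delta)\le\log\log N$. □

Both terms in part (ii) matter already for two scenarios.

Example 5.1 *For the probabilities $\left(\frac{k}{3k+1},\frac{2k+1}{3k+1}\right)$ we have $\delta\ge1/4$, so $w(\Omega)\sim2\log k/\log\log k$ as $k\to\infty$. For the probabilities $\left(\frac{k}{2k+1},\frac{k+1}{2k+1}\right)$ we have $\delta=1/N$, so $w(\Omega)=\Theta(\log k)$. The second space has the smaller denominator and is almost uniform, yet for large $k$ its witnesses must be larger.*

**6. Conclusion and future research** On a rational space, functional coherence is equivalent to extendability to one explicit refinement, whose size is polynomial in the length of the data. If some probability is irrational, every finite refinement carries a law invariant linear risk measure whose restriction to the original space has no Kusuoka representation.

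Three questions remain. First, we do not know the optimal dependence on $n$, and in particular whether the factor $n$ in Theorem 5.1 is needed. Second, the proof of Theorem 3.2 does not in general produce a comonotone additive risk measure, so we have not determined the order of $w_s(\Omega)$ when $\log(1/\delta)$ is the dominant term. Finally, for irrational spaces one can ask how close to a Kusuoka representation a risk measure must be if it extends to a well-chosen refinement with $m$ points.

## References

Alon, N. and Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160.

Artzner, P., Delbaen, F., Eber, J., and Heath, D. (1999). Coherent measures of risk. *Mathematical Finance*, 9(3):203–228.

Bertsimas, D. and Brown, D. B. (2009). Constructing uncertainty sets for robust linear optimization. *Operations Research*, 57(6):1483–1495.

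Fishburn, P. C. and Odlyzko, A. M. (1989). Unique subjective probability on finite sets. *Journal of the Ramanujan Mathematical Society*, 4:1–23.

Föllmer, H. and Schied, A. (2004). *Stochastic Finance*. de Gruyter, Berlin, 2nd edition.

Han, B. (2026). Prescribing the shortest trade in a simple game. arXiv:2612.39748.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492.

Kania, T. (2026). Coherent risk from finite models. arXiv:2602.00784.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95.

Leitner, J. (2005). A short note on second-order stochastic dominance preserving coherent risk measures. *Mathematical Finance*, 15(4):649–651.

Noyan, N. and Rudolf, G. (2015). Kusuoka representations of coherent risk measures in general probability spaces. *Annals of Operations Research*, 229:591–605. Statement numbers refer to the preprint.

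Paley, R. E. A. C. (1933). On orthogonal matrices. *Journal of Mathematics and Physics*, 12:311–320.

Pflug, G. C. and Römisch, W. (2007). *Modeling, Measuring and Managing Risk*. World Scientific, Singapore.

Pichler, A. and Shapiro, A. (2012). Uniqueness of Kusuoka representations. arXiv:1210.7257.

Prajapati (2026). Positive discrepancy and the denominators of binary matrices. arXiv:2612.28495.

Uğurlu, K. (2014). On the coherent risk measure representations in the discrete probability spaces. arXiv:1411.4441.
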